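# On Achieving Optimal Adversarial Test Error at Almost Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed attack radius, no learner approaches the optimal adversarial test error at a rate valid for all data distributions. We show that for each distribution this obstruction is confined to a null set of radii. For every distribution on the unit ball of $\mathbb R^d$ and almost every radius, the excess over the best measurable classifier is $O(n^{-2/(d+1)})$ for $\ell_2$ attacks ($d\ge4$) and $O(n^{-1/d})$ for $\ell_\infty$ attacks ($d\ge3$). Both exponents are optimal. Adversarial training of shallow ReLU networks with an optimal attack attains them, with no early stopping and no upper limit on the width. Averaged over the radius, the same rates hold even for arbitrary data sequences. Against linear classifiers, our method gives nearly dimension-free rates, $n^{-1/2}$ for $\ell_2$ and $n^{-1/3}$ for $\ell_\infty$, both sharp up to logarithms.

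## 1 Introduction

A small, deliberately chosen change to an input can flip the prediction of an accurate network (Szegedy et al., 2014). The usual defense is adversarial training (Madry et al., 2018). Li and Telgarsky (2023) proved that an idealized form of it is consistent. For every distribution, early-stopped gradient descent on a shallow ReLU network, followed by a choice of threshold, approaches the least adversarial test error of any measurable classifier. Their sample size depends on a complexity measure of the distribution that is finite but otherwise uncontrolled, so the speed of convergence is left open.

One might expect that nothing more can be said. Without an adversary, every learner converges arbitrarily slowly on some distribution (Devroye, 1982). An adversary of known radius does not help, because ordinary classification can be hidden in pairs of points whose perturbation sets just touch. Accordingly, published rates for competing with all classifiers assume regularity of the distribution.

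That hard instance must be tuned to the radius, however, and one distribution cannot be tuned to many radii at once. In this work we determine exactly how much this restriction is worth. The optimal adversarial error is a bounded monotone function of the radius, so its slope is finite almost everywhere. We show that a finite slope plays the role of a low-noise condition at all scales simultaneously. Every distribution therefore satisfies such a condition at almost every radius.

### 1.1 Our Contributions

Throughout, the learner and its comparator face the same attack radius.

1. **Rates without distributional assumptions (Section 3).**

   (a) **Upper bound.** Suppose that giving up $s$ units of radius lets one describe a classifier with about $s^{-\alpha}$ bits. Then, at almost every radius, the excess error is $O(n^{-1/(1+\alpha)}+n^{-1/2})$, with an extra logarithm if $\alpha=1$ (cf. Theorem 3.4). Applying a tolerance argument at a single scale gives only $n^{-1/(2+\alpha)}$.

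   (b) **Lower bound.** One family of distributions is hard at all radii in an interval at once (cf. Theorem 3.7). This determines the radius-averaged minimax rate against all classifiers, and shows that the exponent cannot be improved even for individual distributions.

   (c) **Arbitrary sequences.** Against all classifiers, the same rate bounds the online regret on every fixed sequence (cf. Theorem 3.6). The data need not be random if the radius is.

   (d) **High dimension.** Competing with linear classifiers at a fixed radius can require $\Omega(d)$ samples. At almost every radius the dependence on $d$ disappears for $\ell_2$ attacks and is logarithmic for $\ell_\infty$ attacks. The two norms have different optimal exponents.

2. **Adversarial training (Section 4).**

   (a) **Generalization bound.** At a slightly enlarged training radius, every approximate minimizer of the adversarial training error attains the rate, whatever its architecture (cf. Lemma 4.2).

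   (b) **Optimization bound.** Gradient descent competes on the training set with any Lipschitz predictor (cf. Lemma 4.3).

   (c) **Optimal test error.** Together these bounds show that adversarial training is minimax optimal (cf. Theorem 4.1). For norm-ball attacks, this also removes the stopping rule, the width restriction and the knowledge of the distribution's complexity required by Li and Telgarsky.

## 2 Related Work

**Optimal adversarial predictors.** The optimal adversarial error is described through optimal transport by Bhagoji et al. (2019) and Pydi and Jog (2020). Consistency results are due to Bhattacharjee and Chaudhuri (2020) and Li and Telgarsky (2023). Kim and Kwon (2026) develop statistical theory for regular transport costs, and set aside the hard radius constraint because its optimal value is discontinuous in the distribution.

**Rates under assumptions.** Jog (2020) bounds the sample complexity of estimating the optimal adversarial error of Gaussian-smoothed distributions. Zhang et al. (2026) obtain minimax rates under smoothness and margin conditions, with the ordinary Bayes error as benchmark. Morris et al. (2026) locate empirical minimizers near a regular Bayes classifier. Hanneke and Shaeiri (2026) obtain optimal rates in terms of VC dimension, which for our classes is infinite or grows with $d$.

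**Tolerance.** The closest prior work lets the comparator face a larger radius than the learner (Ashtiani et al., 2023). Bhattacharjee et al. (2023) draw the training radius at random and use monotonicity to show that the optimal training error then varies little. We borrow this device. Our new step uses increments of the optimal error at all scales to control variances, which is what gives the sharp exponent.

**Margin conditions and chaining.** The exponent $1/(1+\alpha)$ is familiar for classes of sets with bracketing entropy $\epsilon^{-\alpha}$ under the data distribution (Mammen and Tsybakov, 1999; Han, 2021). Our classes have no such entropy bound under general distributions. Koltchinskii and Panchenko (2002) localize over a sequence of margins, and obtain the exponent $1/(2+\alpha)$ for uniform convergence of margin distributions. Chaining over experts goes back to Cesa-Bianchi and Lugosi (1999). Smoothed online learning (Haghtalab et al., 2021) randomizes every example, whereas we randomize one number.

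**Near-initialization.** Our optimization argument follows Ji et al. (2021) and Li and Telgarsky (2023), with a Fourier representation in the style of Barron (1993) and Ji et al. (2020). We claim no novelty for that part.

## 3 Rates for Optimal Adversarial Predictors

This section leads to Corollary 3.8, which gives the minimax rates.

### 3.1 Setting

Let $d\ge2$, let $\|\cdot\|$ be the $\ell_2$ or $\ell_\infty$ norm, and let $\mathbb B$ be its closed unit ball. The label set $Y\supseteq\{\pm1\}$ is finite. The data distribution $\mu$ is any Borel probability measure on $\mathbb B\times Y$. The sample $S$ consists of $n\ge3$ independent draws, with empirical measure $\hat\mu$.

For a Borel classifier $h:\mathbb R^d\to Y$ and a radius $r\ge0$, define
$$E_r(h)=\{(x,y)\in\mathbb B\times Y:\ h(x')\ne y\text{ for some }x'\in x+r\mathbb B\}.$$
This set is analytic, hence universally measurable. The adversarial test and training errors are $R_r(h)=\mu(E_r(h))$ and $\widehat R_r(h)=\hat\mu(E_r(h))$. Their infima over a class $\mathcal H$ are $R_r^*$ and $\widehat R_r^*$, and we put $R_r^*=0$ for $r<0$.

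We study two classes. The class $\mathcal H_{\rm all}$ contains all Borel classifiers. For $Y=\{\pm1\}$, the class $\mathcal H_{\rm lin}$ contains all maps $x\mapsto\operatorname{sgn}(\langle w,x\rangle-\theta)$, including the constants, where $\operatorname{sgn}(0)=1$.

Fix an interval $I=[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1<1$. A learner receives $S$ and $\tau\in I$ and returns any classifier $\hat h$, possibly at random. All procedures are assumed measurable. The excess error is
$$e(\tau)=\mathbb E R_\tau(\hat h)-R_\tau^* .$$
Constants, including those hidden in $\lesssim$, may depend on $I$, and for $\mathcal H_{\rm all}$ also on $d$ and $|Y|$. They do not depend on $\mu$, $n$ or $\tau$ unless stated.

The distribution enters our bounds only through
$$\omega(\tau,s)=R^*_{\tau+s}-R^*_{\tau-s}.$$
Since $R^*$ is nondecreasing with values in $[0,1]$,
$$\int_{\mathbb R}\omega(\tau,s)\,d\tau\le2s. \tag{1}$$
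For a function $e$ on $I$, we write $e\preceq\epsilon$ if
$$\int_I \max\{e(\tau),0\}\,d\tau\lesssim\epsilon
\qquad\text{and}\qquad
e(\tau)\lesssim\epsilon\Big(1+\sup_{s\ge\epsilon}\frac{\omega(\tau,s)}s\Big)\quad\text{for all }\tau\in I. \tag{2}$$

### 3.2 Results

We begin with the obstruction at a fixed radius.

**Proposition 3.1.** *Fix $\tau\in I$ and $n$. Take $\mathcal H_{\rm all}$, or take $\mathcal H_{\rm lin}$ with $d>2n$. Every learner has $e(\tau)\ge1/4$ for some $\mu$.*

A bound of the form (2) says that, for each distribution, such radii are very rare.

**Lemma 3.2.** *Fix $\mu$, and suppose that $e_n\preceq\epsilon_n$ for all $n$, where $\epsilon_n\to0$. Then $e_n(\tau)\le C_{\mu,\tau}\,\epsilon_n$ for almost every $\tau\in I$. For each $\beta\in(0,1)$, also $e_n(\tau)\le C_{\mu,\tau,\beta}\,\epsilon_n^\beta$ outside a set of Hausdorff dimension at most $\beta$.*

In particular, if $\epsilon_n$ decays polynomially, the radii with no polynomial rate form a set of dimension zero.

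We measure complexity by the cost of describing a classifier after giving up some radius. The definition covers both finite nets and sample compression (Littlestone and Warmuth, 1986).

**Definition 3.3.** An *$(r,s)$-scheme of length $L$* is a collection of at most $e^L$ rules. Each rule reads at most $L$ sample points, at indices fixed in advance, and outputs a classifier $g\in\mathcal H$ together with a set $V\supseteq E_r(g)$. For every sample $S$ and every $h\in\mathcal H$, some rule must output a set with $V\cap S\subseteq E_{r+s}(h)$.

**Theorem 3.4.** *Let $\alpha>0$ and $C_0,A\ge1$. Suppose that $\mathcal H$ has an $(r,s)$-scheme of length $C_0As^{-\alpha}$ for all $r\in[\tau_0/2,\tau_1]$ and $s\in(0,\tau_0/4]$. Put*
$$\epsilon_n=\begin{cases}(A/n)^{1/(1+\alpha)},&\alpha>1,\\ \sqrt{A/n}\,\ln n,&\alpha=1,\\ \sqrt{A/n},&\alpha<1.\end{cases}$$
*Some learner with outputs in $\mathcal H$ satisfies $e\preceq\epsilon_n$ for every $\mu$. The constants depend only on $C_0$, $\alpha$ and $I$.*

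The proof uses nothing about the attack except that $E_r(h)$ increases with $r$. It therefore applies to any nested family of perturbation sets.

**Lemma 3.5.** *The hypothesis of Theorem 3.4 holds with $C_0\lesssim1$ and the following parameters.*

| Class | Attack | $\alpha$ | $A$ | $\epsilon_n$ |
|---|---|---|---|---|
| $\mathcal H_{\rm all}$ | $\ell_2$ | $(d-1)/2$ | $1$ | $n^{-2/(d+1)}$ if $d\ge4$ |
| $\mathcal H_{\rm all}$ | $\ell_\infty$ | $d-1$ | $1$ | $n^{-1/d}$ if $d\ge3$ |
| $\mathcal H_{\rm lin}$ | $\ell_2$ | $1$ | $\ln n$ | $n^{-1/2}\ln^{3/2}n$ |
| $\mathcal H_{\rm lin}$ | $\ell_\infty$ | $2$ | $\ln n\,\ln(2d)$ | $(\ln n\,\ln(2d)/n)^{1/3}$ |

*For $\mathcal H_{\rm all}$, the rules read no sample points, and for every $h$ some output satisfies*
$$E_r(h)\subseteq V\subseteq E_{r+s}(h). \tag{3}$$

For $\mathcal H_{\rm all}$, even independence of the data is unnecessary. In round $k$ of the online problem, the learner commits to a classifier $h_k$, then sees $z_k\in\mathbb B\times Y$ and pays $\mathbf 1[z_k\in E_\tau(h_k)]$.

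**Theorem 3.6.** *For $\mathcal H_{\rm all}$, there is a randomized online learner, given $n$ and $\tau$, such that on every fixed sequence $z_1,\dots,z_n$,*
$$\frac1n\Big(\mathbb E\sum_{k=1}^n\mathbf 1[z_k\in E_\tau(h_k)]-\min_h\sum_{k=1}^n\mathbf 1[z_k\in E_\tau(h)]\Big)\preceq\epsilon_n .$$
*Here $\omega$ is computed from the empirical measure of the sequence.*

The matching lower bounds hold for all learners, including those with outputs outside $\mathcal H$.

**Theorem 3.7.**

1. *Consider any row of the table, with $d\ge2n^{2/3}$ in the last row. For every learner and every $n$, some $\mu$ satisfies*
$$\int_Ie(\tau)\,d\tau\gtrsim\max\{n^{-1/2},\,n^{-1/(1+\alpha)}\}.$$
2. *For $\mathcal H_{\rm all}$, every sequence of learners and every $\beta>1/(1+\alpha)$, there is a single $\mu$ with $\limsup_n n^\beta e_n(\tau)=\infty$ on a set of radii of positive measure.*

**Corollary 3.8.** *For $\mathcal H_{\rm all}$,*
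$$\inf_{\text{learners}}\ \sup_\mu\int_Ie(\tau)\,d\tau\asymp
\begin{cases}n^{-2/(d+1)}&\text{for }\ell_2\text{ attacks and }d\ge4,\\ n^{-1/d}&\text{for }\ell_\infty\text{ attacks and }d\ge3.\end{cases}$$
*In the remaining dimensions the rate is $n^{-1/2}$, up to a factor $\ln n$. For $\mathcal H_{\rm lin}$, up to logarithmic factors, it is $n^{-1/2}$ for $\ell_2$ attacks and $n^{-1/3}$ for $\ell_\infty$ attacks with $d\ge2n^{2/3}$.*

This follows at once from Theorem 3.4, Lemma 3.5 and Theorem 3.7. Returning a uniformly random $h_k$ turns an online learner into a batch learner, so the same lower bounds apply to Theorem 3.6.

## 4 Adversarial Training

We now show that ordinary adversarial training attains the rates for $\mathcal H_{\rm all}$. In this section $Y=\{\pm1\}$, and $\epsilon_n$ is the rate for $\mathcal H_{\rm all}$.

### 4.1 Setting

Put $\tilde x=(x/(3\sqrt d),1)/\sqrt2$, so that $\|\tilde x\|_2\le1$ on $3\mathbb B$. The network is
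$$f(W;x)=\frac\rho{\sqrt m}\sum_{j=1}^ma_j\max\{0,\langle w_j,\tilde x\rangle\}.$$
The $a_j$ are independent uniform signs and are not trained. The initial matrix $W_0$ has independent standard Gaussian entries. Gradients are taken in $W$, with $\mathbf 1[z\ge0]$ as the derivative of the ReLU.

With $\ell(z)=\ln(1+e^{-z})$, define
$$\widehat L_r(f)=\frac1n\sum_{k=1}^n\sup_{x'\in x_k+r\mathbb B}\ell(y_kf(x')).$$
Write $\widehat L_r(W)=\widehat L_r(f(W;\cdot))$, and let $\widehat L_r^*$ be the infimum over measurable $f$. Training proceeds as follows.

1. Draw the training radius $r$ uniformly from $[\tau+\epsilon_n,\tau+2\epsilon_n]$.
2. At step $i$, find optimal attacks $x_k'\in x_k+r\mathbb B$ on $f(W_i;\cdot)$. Set $W_{i+1}=W_i-\eta G_i$, where $G_i$ is the gradient of $\frac1n\sum_k\ell(y_kf(W;x_k'))$ at $W_i$.
3. Let $\widehat W$ minimize $\widehat L_r$ among $W_0,\dots,W_t$. Return $\hat h=\operatorname{sgn}(f(\widehat W;\cdot)-\hat\theta)$, where $\hat\theta$ minimizes the training error $\widehat R_r$.

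### 4.2 Results

**Theorem 4.1.** *There is $c_d$, depending only on $d$, such that the following holds. If $\rho=n^{-3}$, $\eta=n^3$ and $m,t\ge n^{c_d}$, then $e\preceq\epsilon_n$ for every distribution $\mu$.*

No parameter depends on $\mu$. The width and the number of steps may be arbitrarily large, and the selected iterate need not be near initialization.

### 4.3 Proof Sketch of Theorem 4.1

We combine a generalization bound with an optimization bound.

#### 4.3.1 Generalization

**Lemma 4.2.** *For every $\mu$ there is a function $\Psi\preceq\epsilon_n$ such that every learner satisfies*
$$e(\tau)\le2\big(\mathbb E\widehat R_{\tau+\epsilon_n}(\hat h)-R_\tau^*\big)+\Psi(\tau).$$

Some enlargement of the radius is necessary here. Take $\ell_2$ attacks and positive examples distributed uniformly on the unit sphere. The classifier that is positive only within distance $\tau$ of the sample has training error $0$ and test error $1$.

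To prove the lemma, we replace a classifier by successively simpler ones, giving up twice as much radius at each step. Their error sets shrink. They cannot shrink much, because every classifier has error at least $R^*_{\tau-s}$ at radius $\tau-s$. The difference between consecutive error sets at scale $s$ therefore has probability at most about $\omega(\tau,4s)$ plus the excess error itself. At a typical radius, this scale contributes $\sqrt{s\cdot s^{-\alpha}/n}$ to the deviation, in place of $\sqrt{s^{-\alpha}/n}$.

#### 4.3.2 Optimization

**Lemma 4.3.** *There is $c$, depending only on $d$, with the following property. Fix a sample, $r\le2$ and $\delta\in(0,1/2]$. Let $g:\mathbb R^d\to[-1/\delta,1/\delta]$ be $(1/\delta)$-Lipschitz. If $\rho=\delta$, $\eta=1/\delta$ and $m,t\ge\delta^{-c}$, then, in expectation over the initialization,*
$$\mathbb E\min_{i\le t}\widehat L_r(W_i)\le\widehat L_r(g)+C\delta .$$

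We pass from the logistic loss to the zero-one loss with the threshold theorem of Li and Telgarsky, which costs a square root. We apply it to the empirical distribution, so the square root affects only the optimization error.

## 5 Discussion and Open Problems

**Exceptional radii.** Our results do not certify that a prescribed radius is typical. By (2), slow convergence requires the optimal error to rise steeply there. We do not claim that the dimension bound in Lemma 3.2 is sharp for positive $\beta$.

**Computation.** Theorem 4.1 assumes an optimal attack, and its width and running time are polynomial only for fixed $d$. Our linear and online learners are not efficient. Can an efficient learner match Theorem 3.6?

**Logarithms.** Logarithmic gaps remain when $\alpha=1$ and for linear classifiers under $\ell_\infty$ attacks.

**More classes.** Lemma 4.2 and the results of Section 3 for $\mathcal H_{\rm all}$ allow any finite label set. Theorem 4.1 is binary because the threshold theorem is.

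## A Appendix

### A.1 Generalization Proofs

Put $\gamma=\epsilon_n$. We may assume $\gamma\le\tau_0/4$, since otherwise the upper bounds are trivial. Let $s_j=2^j\gamma$ for $0\le j\le J$, where $J$ is the largest index with $s_J\le\tau_0/4$. Let $r_0=\tau$ and $r_j=r_{j-1}-s_j$, so that $r_j>\tau-2s_j\ge\tau_0/2$. By *level $j$* we mean an $(r_j,s_j)$-scheme of length $L_j=C_0As_j^{-\alpha}\ge1$.

Set $\omega_j=\omega(\tau,4s_j)$ for $j<J$, and $\omega_J=1$. A set $V$ output at level $j+1$ contains the error set at radius $r_{j+1}>\tau-4s_j$ of a member of $\mathcal H$. Hence
$$R_\tau^*-\mu(V)\le\omega_j. \tag{4}$$
This also holds for $j=J$ with $V=\varnothing$.

Define
$$q_j=\sqrt{As_j^{1-\alpha}/n},\qquad
\Phi(\tau)=\gamma+\omega(\tau,4\gamma)+\sum_{j=0}^Jq_j\Big(1+\frac{\omega_j}{s_j}\Big).$$
The definition of $\epsilon_n$ gives $q_0\le\gamma$ and $\sum_jq_j\lesssim\gamma$. Indeed, the sum is geometric when $\alpha\ne1$, and it has $O(\ln n)$ equal terms when $\alpha=1$. Since $s_J>\tau_0/8$, inequality (1) shows that
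$$\Phi\preceq\epsilon_n .$$

**Lemma A.1.** *With the maximum taken over the sets output at level $0$,*
$$\mathbb E\max_V\Big[\mu(V)-R_\tau^*-2\big(\hat\mu(V)-R_\tau^*\big)\Big]\lesssim\Phi(\tau).$$

*Proof.* Let $\Lambda_j=\sum_{i=j}^JL_i$, so that $J-j+1\le\Lambda_j\lesssim As_j^{-\alpha}$. Fix $\lambda\ge2$.

Choose one rule at each of the levels $j,\dots,J$, with outputs $V_j,\dots,V_J$, and put $D=V_j\setminus\bigcup_{i>j}V_i$. This set depends on at most $\Lambda_j$ sample points. Conditionally on them, the number of other sample points in $D$ is binomial with at least $n-\Lambda_j$ trials. By the lower Chernoff bound, with probability at least $1-e^{-\lambda\Lambda_j}$,
$$\mu(D)-\hat\mu(D)\le\frac{\Lambda_j}n+\sqrt{\frac{2\lambda\Lambda_j\,\mu(D)}n}. \tag{5}$$
There are at most $e^{\Lambda_j}$ choices of rules. Thus (5) holds for all $j$ and all choices, except with probability at most $\sum_je^{-(\lambda-1)\Lambda_j}\le2e^{1-\lambda}$. We work on this event.

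Let $(g_0,V_0)$ be any output at level $0$. Since $r_{j+1}+s_{j+1}=r_j$, we can successively choose outputs $(g_{j+1},V_{j+1})$ at level $j+1$ with
$$V_{j+1}\cap S\subseteq E_{r_j}(g_j)\subseteq V_j .$$
Let $U_j=\bigcup_{i\ge j}V_i$, $U_{J+1}=\varnothing$ and $D_j=U_j\setminus U_{j+1}$. The sets $D_j$ partition $U_0$, and $\hat\mu(U_0)=\hat\mu(V_0)$.

Put $\Delta=\mu(U_0)-R_\tau^*\ge0$. By (4),
$$\mu(D_j)\le\mu(U_0)-\mu(U_{j+1})\le\Delta+\omega_j .$$
Summing (5) over the $D_j$ gives
$$\Delta\le\hat\mu(V_0)-R_\tau^*+\sum_j\frac{\Lambda_j}n+\sqrt{2\lambda\Delta}\sum_j\sqrt{\frac{\Lambda_j}n}+\sum_j\sqrt{\frac{2\lambda\Lambda_j\omega_j}n}.$$
We have $A\gamma^{-\alpha}/n=q_0^2/\gamma\le\gamma$. Summing geometric series therefore gives $\sum_j\Lambda_j/n\lesssim\gamma$ and $\sum_j\sqrt{\Lambda_j/n}\lesssim\sqrt\gamma$. In particular, the term containing $\sqrt\Delta$ is at most $\Delta/2+C\lambda\gamma$. Also,
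$$\sqrt{\Lambda_j\omega_j/n}\lesssim q_j\sqrt{\omega_j/s_j}\le q_j(1+\omega_j/s_j).$$
Rearranging,
$$\mu(V_0)-R_\tau^*\le\Delta\le2\big(\hat\mu(V_0)-R_\tau^*\big)+C\lambda\Phi(\tau).$$
Integrating the tail bound over $\lambda$ proves the lemma. ∎

*Proof of Theorem 3.4.* Return the classifier of a level-$0$ output $(g,V)$ that minimizes $\hat\mu(V)$. Then $R_\tau(g)\le\mu(V)$ and $\hat\mu(V)\le\widehat R^*_{\tau+\gamma}$. Since $\mathbb E\widehat R^*_{\tau+\gamma}\le R^*_{\tau+\gamma}$, Lemma A.1 gives $e(\tau)\le2\omega(\tau,\gamma)+C\Phi(\tau)\lesssim\Phi(\tau)$. ∎

*Proof of Lemma 4.2.* By (3), some level-$0$ set satisfies $E_\tau(\hat h)\subseteq V\subseteq E_{\tau+\gamma}(\hat h)$. Apply Lemma A.1 and take $\Psi=C\Phi$. ∎

*Proof of Theorem 3.6.* Let $\mu$ be the empirical measure of the sequence. The schemes do not depend on the data. By (3), each set at level $j<J$ contains a set at level $j+1$. Choose one as its parent, and attach level $J$ to a root $\varnothing$ at level $J+1$. Discard the nodes with no descendant at level $0$.

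In each round, every node holds a distribution on the leaves below it. A leaf holds the point mass on itself. A node at level $j+1$ mixes the distributions of its children by exponential weights with rate $\eta_j=q_j/s_j$. The loss of a node in round $k$ is the probability that a leaf drawn from its distribution contains $z_k$. The learner draws a leaf from the root and plays its classifier, so its expected loss is at most that of the root. Note that $\eta_j\le2^{-j/2}$.

For $N$ experts with losses in $[0,1]$, exponential weights with rate $\eta\le1$ has total loss at most
$$\frac{\eta\Gamma+\ln N}{1-e^{-\eta}}\le(1+\eta)\Gamma+\frac{2\ln N}\eta, \tag{6}$$
where $\Gamma$ is the total loss of any one expert (Freund and Schapire, 1997). Every leaf below a node $V$ contains $V$. We may therefore subtract $\mathbf 1[z_k\in V]$ from the losses of all children of $V$. This keeps the losses in $[0,1]$ and does not change the weights.

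Choose a leaf $V_0$ with $\mu(V_0)\le R^*_{\tau+\gamma}$, and let $V_1,\dots,V_{J+1}$ be its ancestors. Let $X_j$ be the average loss of node $V_j$ minus $R_\tau^*$. Applying (6) to the shifted losses, and then (4),
$$\begin{aligned}X_{j+1}&\le(1+\eta_j)X_j+\eta_j\big(R_\tau^*-\mu(V_{j+1})\big)+\frac{2L_j}{n\eta_j}\\
&\le(1+\eta_j)X_j+q_j\frac{\omega_j}{s_j}+2C_0q_j .\end{aligned}$$
Since $X_0\le\omega(\tau,\gamma)$ and $\prod_j(1+\eta_j)\lesssim1$, we obtain $X_{J+1}\lesssim\Phi(\tau)$. ∎

*Proof of Lemma 3.2.* The monotone function $R^*$ is differentiable almost everywhere. At each such point $\sup_{s>0}\omega(\tau,s)/s<\infty$, which proves the first claim.

If $\sup_{s>0}\omega(\tau,s)/s^\beta<\infty$, then (2) gives the rate $\epsilon_n^\beta$. Otherwise, let $\nu$ be the Stieltjes measure of $R^*$, which has mass at most $1$. Then $\tau$ is the center of arbitrarily short intervals with $\nu([\tau-s,\tau+s])\ge s^\beta$. By Vitali's lemma, the set of such $\tau$ is covered by the fivefold dilates of a disjoint family of these intervals, as short as we like. Their radii satisfy $\sum s^\beta\le1$, so this set has finite $\beta$-dimensional Hausdorff measure. ∎

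### A.2 Approximation Proofs

*Proof of Lemma 3.5 for $\mathcal H_{\rm all}$.* For radii at most $2$, the part of $E_r(h)$ with label $y$ is $(Q_y+r\mathbb B)\cap\mathbb B$, where $Q_y=\{x\in3\mathbb B:h(x)\ne y\}$. It suffices to find $\exp(Cs^{-\alpha})$ sets such that, for every $Q\subseteq3\mathbb B$, one of them lies between $Q+r\mathbb B$ and $Q+(r+s)\mathbb B$. Taking one such set per label gives (3). We keep only the sets $V$ that satisfy (3) for some classifier, and pair each with one such classifier $g$.

Cover $3\mathbb B$ by a bounded number of balls of radius $\tau_0/4\le r/2$. We can treat the part of $Q$ in each ball separately and take unions. After translating, we may therefore assume $\varnothing\ne Q\subseteq(r/2)\mathbb B$.

Let $F=\overline Q+r\mathbb B$. If a compact set $F'$ is within Hausdorff distance $s/3$ of $F$, then
$$Q+r\mathbb B\subseteq F'+(s/3)\mathbb B\subseteq Q+(r+s)\mathbb B .$$
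It remains to bound the Hausdorff covering number of the sets $F$.

*The $\ell_2$ norm.* The set $F$ is star-shaped about the origin. Its radial function is the restriction to unit vectors of
$$\theta\mapsto\max_{q\in\overline Q}\Big[\langle q,\theta\rangle+\sqrt{\langle q,\theta\rangle^2+(r^2-\|q\|^2)\|\theta\|^2}\Big].$$
Each bracket is a linear function plus a norm. The maximum is thus the support function of a compact convex subset of $2\mathbb B$. By Bronshtein (1976), these support functions have uniform $\epsilon$-covers of size $\exp(C\epsilon^{-(d-1)/2})$ on the sphere. The uniform distance between radial functions bounds the Hausdorff distance between the corresponding sets, which gives $\alpha=(d-1)/2$.

*The $\ell_\infty$ norm.* Each cube $q+r\mathbb B$ contains the origin. Thus $F$ is closed under moving any coordinate toward zero, and $F'=F\cap(s/3)\mathbb Z^d$ is within distance $s/3$ of $F$. In each orthant, $F'$ is a down-set of a grid with $k\lesssim1/s$ points per side. Each of its $k^{d-2}$ planar slices is a staircase, for which there are at most $4^k$ choices. This gives $\alpha=d-1$. ∎

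*Proof of Lemma 3.5 for $\mathcal H_{\rm lin}$.* Every rule outputs $V=E_r(g)$. Fix $h=\operatorname{sgn}(\langle w,\cdot\rangle-\theta)$, and let $S_\pm$ be the sample inputs of each label that lie outside $E_{r+s}(h)$. We need a rule whose classifier is correct at radius $r$ on both sets. If either set is empty, a constant classifier works. Assume that both are nonempty.

*The $\ell_2$ norm.* We use the greedy coreset argument (see Gärtner and Jaggi, 2009). Normalize $\|w\|_2=1$. Every difference $v\in S_+-S_-$ satisfies $\|v\|\le2$ and $\langle w,v\rangle\ge2r+2s$.

Start with any one difference. Let $p_k$ be the point of least norm in the convex hull of the $k$ differences chosen so far, and put $b_k=\|p_k\|-(2r+s)\in[s,2]$. If some difference has $\langle p_k/\|p_k\|,v\rangle<2r+s$, add it. In that case $\langle p_k,p_k-v\rangle\ge\|p_k\|b_k$. Taking $\lambda=\|p_k\|b_k/16\in[0,1]$,
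$$\|p_{k+1}\|^2\le\|p_k+\lambda(v-p_k)\|^2\le\|p_k\|^2(1-b_k^2/16).$$
As $\|p_k\|\ge2r$, it follows that $b_{k+1}\le b_k-rb_k^2/16$, and hence $1/b_{k+1}\ge1/b_k+r/16$. The process therefore stops with $k\le1+16/(rs)$.

In the final direction $p_k/\|p_k\|$, the sets $S_+$ and $S_-$ are separated by a gap of at least $2r+s$. Rounding its midpoint to $(s/2)\mathbb Z\cap[-2,2]$ leaves a margin larger than $r$. A rule thus consists of $O(1/s)$ pairs of sample indices and a rounded threshold. It outputs a constant classifier if its least-norm point is zero. The length is $O((\ln n)/s)$.

*The $\ell_\infty$ norm.* We use the sampling argument of Schapire et al. (1998). Normalize $\|w\|_1=1$, so that $|\theta|\le1$. Let $w'$ be the average of $k=\lfloor8\ln(2n)/s^2\rfloor+1$ independent signed basis vectors, each with mean $w$. By Hoeffding's inequality, some outcome has $|\langle w'-w,x\rangle|\le s/2$ on the whole sample. Rounding $\theta$ to $(s/2)\mathbb Z$ leaves a margin of at least $r+s/4>r\|w'\|_1$ on $S_\pm$. There are $O((2d)^k/s)$ such classifiers, so the length is $O(\ln n\,\ln(2d)/s^2)$. ∎

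### A.3 Lower Bound Proofs

Let $\mathbf e_i$ be the standard basis vectors. Put $u=\mathbf e_d$ for $\ell_2$ and $u=(1,\dots,1)$ for $\ell_\infty$. Put $b=(1-\tau_1)/2$.

*Proof of Proposition 3.1.* Let $N=2n$, and choose $v_1,\dots,v_N\in b\mathbb B$ as described below. For uniform $\xi\in\{\pm1\}^N$, let $\mu$ be uniform on the examples $(v_i+\xi_i\tau u,-\xi_i)$.

Both possible versions of example $i$ can be perturbed to $v_i$, so every classifier errs on at least one of them. At least half of the indices do not occur in the sample. The expected error of any learner is therefore at least $1/4$. It remains to arrange that $R_\tau^*=0$.

For $\mathcal H_{\rm all}$, take distinct $v_i\in u^\perp$. Oppositely labeled examples are then more than $2\tau$ apart. For $\ell_\infty$, this holds because a nonzero vector with zero coordinate sum has a positive coordinate.

For $\mathcal H_{\rm lin}$, take $v_i=b\mathbf e_i$. For $\ell_2$, the unit normal $\sqrt{1-N\delta^2}\,u+\delta\sum_i\xi_i\mathbf e_i$ with threshold zero has margin $\tau\sqrt{1-N\delta^2}+b\delta$, which exceeds $\tau$ for small $\delta$. For $\ell_\infty$, put $Z=\sum_i(2+\xi_i)$. The normal $Z^{-1}\sum_i(2+\xi_i)\mathbf e_i$ with threshold $2b/Z$ has margin $\tau+b/Z$. ∎

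For Theorem 3.7, we need the same unknown bits to matter at every radius. Take finitely or countably many points $v_i\in b\mathbb B$, weights $\pi_i$ summing to $1$, and gaps $0<s_i\le\min\{\tau_0,b\}$. Column $i$ is the line $p_i(t)=v_i+(t-\tau_1)u$. For bits $\sigma_i\in\{0,1\}$, the distribution $\mu_\sigma$ selects column $i$ with probability $\pi_i$ and then draws from the following mixture:

- negative examples $p_i(t)$, with density $1/4$ on $t\in[0,2\tau_1]$;
- a positive *tooth* $p_i(0)$, with mass $\sigma_is_i/2$;
- a positive *anchor* $p_i(-s_i)$, with the remaining mass $1-\tau_1/2-\sigma_is_i/2$.

All these points lie in $\mathbb B$. Call the configuration a *comb for $\mathcal H$* if, for every $\sigma$ and $\tau\in I$, some $h\in\mathcal H$ is correct at radius $\tau$ on all anchors, on all teeth with $\sigma_i=1$, and on all negative examples $p_i(t)$ with $t>2\tau-(1-\sigma_i)s_i$.

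**Lemma A.2.** *Consider a comb. For any classifier $h$ and any $\tau\in I$, let $\hat\sigma_i$ indicate that $h$ is correct at radius $\tau$ on tooth $i$. Under $\mu_\sigma$,*
$$R_\tau(h)-R_\tau^*\ge\frac14\sum_i\pi_is_i\,\mathbf 1[\hat\sigma_i\ne\sigma_i].$$
*If the bits are independent and uniform, $h$ is learned from $n$ samples, and $n\pi_is_i\le1$, then $\Pr(\hat\sigma_i\ne\sigma_i)\ge1/4$.*

*Proof.* The classifier in the definition of a comb has error at most $\tau/2-(1-\sigma_i)s_i/4$ in column $i$. For $h$ there are three cases.

- If $h$ is correct on the tooth, it errs on all negative examples with $t\le2\tau$. Its error is at least $\tau/2$.
- If $h$ is correct on the anchor but not on the tooth, it errs on all negative examples with $t\le2\tau-s_i$. Its error is at least $\tau/2-s_i/4+\sigma_is_i/2$.
- Otherwise its error is at least $1-\tau_1/2\ge\tau/2+s_i/4$.

In each case the difference is at least $(s_i/4)\mathbf 1[\hat\sigma_i\ne\sigma_i]$. This proves the first claim.

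Flipping $\sigma_i$ changes the law of the sample by at most $n\pi_is_i/2\le1/2$ in total variation. The second claim follows from the two-point testing bound, as in Assouad's method. ∎

**Lemma A.3.** *For $\mathcal H_{\rm all}$, a comb exists whenever the gaps are nonincreasing and $\sum_is_i^\alpha$ is below a small constant. For $\mathcal H_{\rm lin}$ with $\ell_\infty$ attacks, a comb with $N$ equal gaps $s$ exists whenever $N$ is a power of two, $d\ge2N$ and $s\sqrt N\le b$.*

*Proof.* For $\mathcal H_{\rm all}$, let $\kappa_i=2\sqrt{s_i}$ for $\ell_2$ and $\kappa_i=ds_i$ for $\ell_\infty$. Then $\kappa_i^{d-1}\asymp s_i^\alpha$, so we may assume $\sum_i\kappa_i^{d-1}<b^{d-1}$. By comparing volumes in $u^\perp$, we can successively choose $v_j\in u^\perp\cap b\mathbb B$ at distance at least $\kappa_i$ from each earlier $v_i$. Thus $\|v_i-v_j\|\ge\max\{\kappa_i,\kappa_j\}$.

We claim that $\|v_i-v_j+tu\|>2\tau$ whenever $j\ne i$ and $t>2\tau-s_i$. For $\ell_2$, the squared norm exceeds $(2\tau-s_i)^2+4s_i\ge4\tau^2$. For $\ell_\infty$, the vector $v_i-v_j$ has zero sum and norm at least $ds_i$, so one of its coordinates is at least $s_i$.

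Hence each required negative example is more than $2\tau$ from the positive examples of other columns. It is also more than $2\tau$ from the required positive examples of its own column. The classifier that is positive exactly on the closed $\tau$-balls around the required positive examples therefore works.

For $\mathcal H_{\rm lin}$, let $H$ be an $N\times N$ Hadamard matrix with rows $H_i$, and put $v_i=b(H_i,-H_i,0,\dots,0)$. Let $\zeta_i=(1-\sigma_i)s$. The vector $H^\top\zeta/(bN)$ has $\ell_1$ norm at most $s\sqrt N/b\le1$. We can thus write it as $w^+-w^-$, where $w=(w^+,w^-,0,\dots,0)$ is a probability vector. Then $\langle w,p_i(t)\rangle=\zeta_i+t-\tau_1$.

Predict $+1$ exactly when $\langle w,x\rangle\le\tau-\tau_1$. At radius $\tau$, this classifier is correct on positive examples with $t\le-\zeta_i$ and on negative examples with $t>2\tau-\zeta_i$, as required. ∎

*Proof of Theorem 3.7.* For the bound $n^{-1/2}$, put all the mass at $x=0$, with $\Pr(y=1)=\frac12\pm\frac1{8\sqrt n}$ and $y=-1$ otherwise. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. Failing to predict the majority label at $0$ costs $1/(4\sqrt n)$ at every radius. This also settles the case $\alpha\le1$ of part 1.

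For the other bound, use $N$ columns with equal weights and equal gaps $s=cn^{-1/(1+\alpha)}$, where $c$ is small. For $\mathcal H_{\rm all}$, take $N=\lceil ns\rceil$. For $\mathcal H_{\rm lin}$ with $\ell_\infty$ attacks, take the largest power of two that is at most $n^{2/3}$. In both cases Lemma A.3 applies and $ns/N\le1$. By Lemma A.2, the average of $e(\tau)$ over $\sigma$ is at least $s/16$ for every $\tau\in I$. Integrating over $\tau$ and choosing $\sigma$ proves part 1.

For part 2, choose $\delta>0$ so small that $\kappa=(1+\delta)(1+\alpha)/\alpha$ satisfies $1-1/\kappa<\beta$. Use the infinite comb with $\pi_i\propto i^{-(1+\delta)}$ and $s_i=ci^{-(1+\delta)/\alpha}$. Constants may now depend on $\delta$.

Let $N=\lceil n^{1/\kappa}\rceil$. For $N\le i<2N$, we have $1/n\lesssim\pi_is_i\le1/n$. Let $F_n(\sigma,\tau)\in[0,1]$ be the expected fraction of these indices with $\hat\sigma_i\ne\sigma_i$. By Lemma A.2,
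$$e_n(\tau)\gtrsim n^{1/\kappa-1}F_n(\sigma,\tau),\qquad\mathbb E_\sigma F_n(\sigma,\tau)\ge1/4 .$$
By the reverse Fatou lemma, $\limsup_nF_n$ has mean at least $1/4$ over $\sigma$ and uniform $\tau\in I$. For some $\sigma$ it is therefore positive on a set of radii of positive measure. On that set, $\limsup_nn^\beta e_n(\tau)=\infty$. ∎

### A.4 Optimization Proofs

*Proof of Lemma 4.3.* Rescale inputs by $3\sqrt d$, so that all attacked inputs lie in the Euclidean unit ball and $\tilde x=(x,1)/\sqrt2$. Suprema over $x$ refer to this ball. In this proof, norms are Euclidean or Frobenius, and "polynomial" means at most $\delta^{-c'}$ for some $c'$ depending only on $d$.

*Representation.* Mollify $g$ at a scale of order $\delta^2$ and multiply by a fixed smooth cutoff. This gives a function $\bar g$ with fixed compact support, with $|\bar g-g|\le\delta$ on the ball, and with polynomially bounded derivatives up to order $d+2$. Fourier inversion in polar coordinates gives
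$$\bar g(x)=\int_{\mathbb S^{d-1}}\psi_\theta(\langle\theta,x\rangle)\,d\theta,\qquad
\psi_\theta(z)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\widehat{\bar g}(\lambda\theta)e^{i\lambda z}\lambda^{d-1}\,d\lambda ,$$
where $\psi_\theta$ and $\psi_\theta'$ are polynomially bounded. For $|z|\le1$,
$$\psi_\theta(z)=\int_{-2}^{-1}\psi_\theta(-1)\mathbf 1[z\ge\beta]\,d\beta+\int_{-1}^1\psi_\theta'(\beta)\mathbf 1[z\ge\beta]\,d\beta .$$
For a standard Gaussian $w=(w',w'')\in\mathbb R^d\times\mathbb R$, the pair $(\theta,\beta)=(w',-w'')/\|w'\|$ has a density bounded below on $\mathbb S^{d-1}\times[-2,1]$. Dividing by this density, we find a function $\chi$ and a polynomial bound $M\ge1$ such that
$$|\chi|\le M,\qquad \bar g(x)=\mathbb E\big[\chi(w)\mathbf 1[\langle w,\tilde x\rangle\ge0]\big]\quad\text{on the ball}.$$

*Reference network.* Let $Z$ have rows $z_j=w_{0,j}+\sqrt2\,a_j\chi(w_{0,j})\mathbf e_{d+1}/(\rho\sqrt m)$. Then $\|Z-W_0\|\le R:=2M/\delta$, and
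$$\langle\nabla f(W;x),Z\rangle=\sum_{j=1}^m\mathbf 1[\langle w_j,\tilde x\rangle\ge0]\Big(\frac{\rho a_j}{\sqrt m}\langle w_{0,j},\tilde x\rangle+\frac{\chi(w_{0,j})}m\Big). \tag{7}$$
Let $\xi$ be the supremum of $|\langle\nabla f(W;x),Z\rangle-g(x)|$ over $x$ and over $\|W-W_0\|\le2R$. We claim that $\mathbb E\xi\lesssim\delta$.

At $W=W_0$, the first part of (7) is $f(W_0;x)$. By Rademacher contraction, its expected supremum norm is at most $2\rho\sqrt{d+1}$. The second part is an empirical average with mean $\bar g(x)$. By symmetrization, contraction and the VC bound for halfspaces, its expected uniform deviation is $O(M/\sqrt m)$.

For general $W$, let $T$ be the set of indices whose indicator in (7) differs from its value at $W_0$. Each $j\in T$ satisfies $|\langle w_{0,j},\tilde x\rangle|\le\|w_j-w_{0,j}\|$. Hence, for any $\vartheta>0$,
$$|T|\le\#\{j:|\langle w_{0,j},\tilde x\rangle|\le\vartheta\}+4R^2/\vartheta^2 .$$
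Let $\varphi=\sup_{W,x}|T|/m$, and take $\vartheta=(R^2/m)^{1/3}$. Since $\|\tilde x\|\ge1/\sqrt2$, each slab has Gaussian measure $O(\vartheta)$. The VC bound for slabs then gives $\mathbb E\varphi\lesssim(R^2/m)^{1/3}$.

By Cauchy–Schwarz, passing from $W_0$ to $W$ changes (7) by at most $2\rho R\sqrt\varphi+M\varphi\le5M\sqrt\varphi$. Altogether, $\mathbb E\xi\lesssim\delta+M(R^2/m)^{1/6}$. This proves the claim when $c$ is large enough.

*Descent.* Suppose that $\|W_i-Z\|\le R$, so that $\|W_i-W_0\|\le2R$. The function
$$W\mapsto\frac1n\sum_k\ell\big(y_k\langle\nabla f(W_i;x_k'),W\rangle\big)$$
is convex. At $W_i$ it has value $\widehat L_r(W_i)$ and gradient $G_i$, with $\|G_i\|\le\rho$. At $Z$ its value is at most $\widehat L_r(g)+\xi$. Since $\eta\rho=1$,
$$\|W_{i+1}-Z\|^2\le\|W_i-Z\|^2-\frac2\delta\big(\widehat L_r(W_i)-\widehat L_r(g)-\xi\big)+1 .$$
As long as $\widehat L_r(W_i)>\widehat L_r(g)+\xi+\delta$, the squared distance to $Z$ falls by at least $1$ per step, and the supposition continues to hold. Thus some $i\le R^2+1$ has $\widehat L_r(W_i)\le\widehat L_r(g)+\xi+\delta$. Taking expectations completes the proof. ∎

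### A.5 Adversarial Training Results

We use Theorem 3.3 of Li and Telgarsky (2023). It applies to any distribution on a Euclidean ball with binary labels and nonempty, closed, upper hemicontinuous perturbation sets. For the logistic loss, it bounds the excess adversarial zero-one risk at the best threshold by $\sqrt{3/2}$ times the square root of the excess adversarial logistic risk. Both excesses are relative to all measurable predictors.

Apply it to $\hat\mu$ on the Euclidean ball of radius $3\sqrt d$, intersecting the perturbation sets with that ball. For $r\le2$ this leaves the perturbation sets of the sample unchanged. Thus every predictor $f$ satisfies
$$\min_\theta\widehat R_r(\operatorname{sgn}(f-\theta))-\widehat R_r^*\le\sqrt{\tfrac32\big(\widehat L_r(f)-\widehat L_r^*\big)}. \tag{8}$$

*Proof of Theorem 4.1.* We may assume that $n$ exceeds any given constant. Put $\gamma=\epsilon_n\ge n^{-1/2}$ and $s=n^{-2}$.

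Condition on the sample and on $r$. Choose a measurable predictor whose risk $\widehat L_{r+s}$ is within $1/n$ of $\widehat L_{r+s}^*$. Clip it to $[-\ln n,\ln n]$, which adds at most $1/n$ to this risk. Let $g(x)$ be the average of the clipped predictor over $x+s\mathbb B$.

If $x'\in x_k+r\mathbb B$, then $g(x')$ is an average of values on $x_k+(r+s)\mathbb B$. Hence
$$\widehat L_r(g)\le\widehat L_{r+s}^*+2/n .$$
Moreover, $|g|\le\ln n$ and $g$ is $O(n^2\ln n)$-Lipschitz. Lemma 4.3 therefore applies with $\delta=n^{-3}$ and $c_d=3c$.

The function $r\mapsto\widehat L_r^*$ is nondecreasing with values in $[0,\ln2]$. Averaging over the training radius gives $\mathbb E[\widehat L_{r+s}^*-\widehat L_r^*]\le s/\gamma\le1/n$. Consequently,
$$\mathbb E\big[\widehat L_r(\widehat W)-\widehat L_r^*\big]\lesssim1/n .$$
By (8), Jensen's inequality and $\tau+\gamma\le r\le\tau+2\gamma$,
$$\mathbb E\widehat R_{\tau+\gamma}(\hat h)\le\mathbb E\widehat R_r(\hat h)\le\mathbb E\widehat R_{\tau+2\gamma}^*+Cn^{-1/2}\le R_{\tau+2\gamma}^*+C\gamma .$$
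Lemma 4.2 now yields
$$e(\tau)\le2\omega(\tau,2\gamma)+C\gamma+\Psi(\tau).$$
By (1), each term on the right is $\preceq\epsilon_n$. ∎
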